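# The computational complexity of optimal robust regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding, among all measurable functions, the regression function with the smallest worst-case quadratic risk when an adversary moves a finitely supported distribution within a Wasserstein ball of order $p\in[1,\infty]$. For $n$ data points with responses in $\mathbb R^m$, the optimal risk is given by a transport problem in which groups of at most $m+1$ points are merged at their barycenter. We deduce an algorithm that comes within a factor $1+\delta$ of the optimum, in any feature dimension, in time $(n/\delta)^{O(\min\{m,1/\delta\})}$ times a fixed polynomial. Under the Gap Exponential Time Hypothesis, we prove that this exponent is optimal up to a constant factor for every $p$. The lower bound holds for computing the optimal risk, and also for merely computing the predictions of a near-optimal function. The same exponent governs the optimal risk of robust classification with $m$ classes.

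## 1 Introduction

### 1.1 Motivation

Adversarial training [MMSTV18] and Wasserstein distributionally robust optimization [MK18, SND18] evaluate a predictor on the worst perturbation of the data that an adversary can afford. When a trained model has a large robust risk, the fault may lie with the model, or every predictor may be vulnerable. Telling these cases apart requires the smallest robust risk over all measurable functions, which is the robust counterpart of the Bayes risk.

In binary classification, this quantity is given by an optimal transport problem [BCM19, PJ20]. With $K$ classes, it is given by a transport problem with $K$ marginals [GJK23], whose size is exponential in $K$. In regression, every data point may have its own response, so these formulations have size exponential in the sample size. Tractable solutions for the quadratic loss are known for Gaussian data [SNKM18, NSKM23]. To our knowledge, it has remained open whether the optimal robust least-squares predictor for an empirical distribution can be computed, or approximated arbitrarily well, in polynomial time. This paper answers that question with matching upper and lower bounds.

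### 1.2 Problem statement

An *instance* consists of points $(x_i,y_i)\in\mathbb R^d\times\mathbb R^m$ for $1\le i\le n$, weights $\mu_i>0$ summing to one, and a radius $\varepsilon>0$. The order $p$ is a fixed rational number in $[1,\infty)$, or $p=\infty$. The cost of moving a feature from $x$ to $x'$ is
$$
c(x,x')=\Big(\frac{|x-x'|}{\varepsilon}\Big)^p\quad(p<\infty),\qquad
c(x,x')=\begin{cases}0&\text{if }|x-x'|\le\varepsilon\\+\infty&\text{otherwise}\end{cases}\quad(p=\infty).
$$

**Definition 1 (Robust risk).** An *attack* is a family $Q_1,\dots,Q_n$ of probability measures on $\mathbb R^d$ such that $\sum_i\mu_i\int c(x_i,x)\,dQ_i(x)\le1$. The robust risk of a Borel function $f:\mathbb R^d\to\mathbb R^m$ and the optimal robust risk are
$$
\mathcal R(f)=\sup_{Q\text{ attack}}\ \sum_i\mu_i\int|f(x)-y_i|^2\,dQ_i(x),\qquad \mathcal R^*=\inf_f\mathcal R(f).
$$

For $p=\infty$, this is the usual adversarial risk. For finite $p$, it is the worst risk over a Wasserstein ball in which only the features move. Section 5.2 allows the responses to move as well.

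For computational statements, the points, the weights and $\varepsilon^2$ are rational, $N$ is the bit length of the instance, and $\delta\in(0,1/2]$.

**Definition 2 (Value and prediction problems).** The *value problem* is to output a number in $[\mathcal R^*,(1+\delta)\mathcal R^*]$. The *prediction problem* is, given also a rational query $x$, to output $f(x)$ within distance $\delta$. Here $f$ may be any function with $\mathcal R(f)\le(1+\delta)\mathcal R^*$ that does not depend on the query.

A predictor need not know its own risk, so a lower bound for the first problem does not automatically apply to the second.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $\Delta_n$ for the probability simplex. For $w\in\Delta_n$, let
$$
V(w)=\min_{u\in\mathbb R^m}\sum_iw_i|u-y_i|^2,\qquad C(w)=\inf_{x\in\mathbb R^d}\sum_{i:\,w_i>0}w_i\,c(x_i,x).
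$$
Thus $V(w)$ is the variance of the responses under $w$, and $C(w)$ is the cost of merging the features at their barycenter. The function $C$ is concave, being an infimum of linear functions. We call $w$ *mergeable* if $C(w)<\infty$. For a nonempty set $T$ of indices, $w_T$ is the uniform distribution on $T$.

### 1.3 Related work

**Robust classification.** Suppose that the responses are labels in $\{e_1,\dots,e_K\}$. Call a nonempty set of indices *rainbow* if its labels are distinct. For finitely supported data, the duality theorem of García Trillos, Jacobs and Kim reads as follows.

**Theorem 1 ([GJK23]).** *For $\lambda>0$, the infimum over randomized classifiers $h:\mathbb R^d\to\Delta_K$ of*
$$
\sum_i\mu_i\sup_x\{1-h(x)\cdot y_i-\lambda c(x_i,x)\}
$$
*equals the minimum of $\mu\cdot r$ over the $r\in\mathbb R^n$ satisfying $1-1/|T|\le w_T\cdot r+\lambda C(w_T)$ for every rainbow set $T$.*

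The authors point out the cost of solving this problem as $K$ grows, and leave specialized algorithms to future work. The closest work to ours, [GG25], extends the duality to general convex losses on finitely many labels, including the quadratic loss. In practice, these programs are truncated to small sets $T$, which gives lower bounds on the risk [DDB+23, GJKW24, GG25]. We are not aware of an earlier result showing that the cost of such truncations is necessary.

**Robust regression.** Pydi and Jog [PJ20] give upper and lower bounds on the optimal adversarial risk for continuous losses. For Wasserstein balls centered at Gaussian distributions, the optimal estimator is affine and solves a convex program [SNKM18, NSKM23]. Other works restrict the predictor to be linear [NK26], or study statistical rates under smoothness assumptions [PY24, LJWH25]. Zhang, Yang and Gao [ZYG24] do optimize over all functions, for the scalar newsvendor loss with $p=1$. They solve a finite program and extend its solution to new features, as we will.

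**Techniques.** Minimizing out the common destination of a group of points is the standard passage from barycenters to multimarginal transport [AC11]. A weighted two-point version is used in [DG24] for least squares under a parity constraint. Our sampling step is Maurey's argument, in the form used for quadratic optimization on the simplex [BK02, Nes03].

Wasserstein barycenters are NP-hard to compute [AB22], but a sharp exponent requires a different reduction. Ours groups constraints into blocks, as in [CCK+17]. It also uses secret sharing and masking, as in private computation and zero-knowledge proofs [FKN94, IKOS07].

### 1.4 Outline and contribution

Section 2 collects the tools that we need. In Section 3, we eliminate the unknown function from the problem and obtain a linear program indexed by small groups of points.

**Theorem 2 (Informal; see Theorem 5).** *The value and prediction problems can be solved in time $(n/\delta)^{O(\min\{m,1/\delta\})}N^{O(1)}$.*

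This is a polynomial-time approximation scheme in all dimensions. It is fully polynomial when $m$ is fixed, and in particular for scalar regression. Section 4 contains the matching lower bound, which is the main technical part of the paper.

**Theorem 3 (Informal; see Theorem 6).** *Under Gap-ETH, both problems require time $N^{\Omega(\min\{m,1/\delta\})}$. Unless $\mathrm P=\mathrm{NP}$, neither can be solved in time polynomial in $N$ and $1/\delta$.*

The risk is an average over the data, so hiding a single vulnerable group of points does not change it enough. We need an instance in which *every* point belongs to a vulnerable group when a given formula is satisfiable. Secret sharing lets us build such an instance without knowing a satisfying assignment.

In Section 5, we transfer the algorithm and the lower bound for the value problem to multiclass classification, and to Wasserstein balls around the joint distribution.

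## 2 Background on duality and gap problems

### 2.1 The dual form of the robust risk

The following lemma is a special case of strong duality for Wasserstein balls [MK18, BM19, GK23]. Appendix A.1 gives a short proof.

**Lemma 1.** *For every Borel function $f$, the risk $\mathcal R(f)$ is the infimum of $\lambda+\mu\cdot r$ over the $\lambda\ge0$ and $r\in\mathbb R^n$ such that*
$$
|f(x)-y_i|^2\le r_i+\lambda c(x_i,x)\qquad\text{whenever }c(x_i,x)<\infty.\tag{1}
$$
*The same holds for any nonnegative loss, any space of destinations, and any nonnegative cost for which each data point has a destination of cost zero.*

### 2.2 Gap problems

Consider the task of distinguishing satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma_0M$ clauses. By the PCP theorem, this task is NP-hard for some $\gamma_0>0$ [ALMSS98].

**Assumption 1 (Gap-ETH [Din16, MR17]).** *There are $\gamma_0,\alpha_0>0$ such that no algorithm performs this task in time $O(2^{\alpha_0M})$.*

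In both statements, we may assume that each variable occurs in a bounded number of clauses. Indeed, the expander construction of [PY91] achieves this while preserving satisfiability, and changes $M$ and $\gamma_0$ only by constant factors.

We use an algebraic version of this task. A *system* is a list of $M$ inequations $L_l(b)+\beta_l\ne0$ over the field $\mathbb F_5$. Each $L_l$ is a linear form in at most three variables, and each variable occurs in at most $D$ inequations. The system is *far* if every assignment violates at least $\gamma_1M$ inequations.

**Lemma 2.** *For suitable constants $D\ge2$ and $\gamma_1\in(0,1)$, distinguishing satisfiable systems from far systems is NP-hard. Under Assumption 1, there is $\alpha_1>0$ such that it cannot be done in time $O(2^{\alpha_1M})$.*

*Proof.* Start from a formula with $M_0$ clauses in which each variable occurs at most $D_0$ times. For each variable $b_v$, impose $b_v\ne2$, $b_v\ne3$ and $b_v\ne4$. For each clause, impose that the sum of its literals, written as $b_v$ or $1-b_v$, is nonzero. This gives at most $10M_0$ inequations, with $D=D_0+3$, and preserves satisfiability. If an assignment in $\mathbb F_5$ violates $a$ inequations, setting its non-Boolean entries to zero violates at most $D_0a$ clauses. We may therefore take $\gamma_1=\gamma_0/(10D_0)$. ∎

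## 3 Robust regression and barycenters

### 3.1 Eliminating the regression function

For fixed $(\lambda,r)$, condition (1) asks that $f(x)$ lie in an intersection of balls. We first give a criterion for this intersection to be nonempty.

**Lemma 3.** *Let $I$ be a nonempty set of indices and let $b\in\mathbb R^I$. Assume that $V(w)\le w\cdot b$ for every $w\in\Delta_n$ supported on at most $m+1$ elements of $I$. Then some $u\in\mathbb R^m$ satisfies $|u-y_i|^2\le b_i$ for all $i\in I$.*

*Proof.* Let $J\subseteq I$ have at most $m+1$ elements, and let $H$ be the convex hull of the responses. With $w$ ranging over the distributions on $J$, the minimax theorem gives
$$
\min_{u\in H}\max_{i\in J}\big(|u-y_i|^2-b_i\big)=\max_w\min_{u\in H}\sum_iw_i\big(|u-y_i|^2-b_i\big)=\max_w\big(V(w)-w\cdot b\big)\le0.
$$
Hence any $m+1$ or fewer of the balls intersect. Helly's theorem concludes the proof. ∎

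**Definition 3 (Certificate).** A pair $(\lambda,r)\in[0,\infty)\times\mathbb R^n$ is a *certificate* if
$$
V(w)\le w\cdot r+\lambda C(w)\tag{2}
$$
for every mergeable $w$ with at most $m+1$ nonzero entries.

Taking $w$ to be a point mass shows that $r\ge0$. Let $I(x)=\{i:c(x_i,x)<\infty\}$. We associate with a certificate the function
$$
f_{\lambda,r}(x)=\operatorname*{arg\,min}_{u\in\mathbb R^m}\ \max_{i\in I(x)}\big\{|u-y_i|^2-r_i-\lambda c(x_i,x)\big\},\tag{3}
$$
with $f_{\lambda,r}(x)=y_1$ if $I(x)$ is empty.

The objective in (3) is $|u|^2$ plus a maximum of affine functions. Its minimizer is therefore unique and solves a convex quadratic program. It lies in the convex hull of the responses, since projecting onto that hull increases no distance $|u-y_i|$. By strong convexity, changing the numbers $r_i+\lambda c(x_i,x)$ by at most $a$ moves the minimizer by at most $\sqrt a$. In particular, $f_{\lambda,r}$ is continuous on each of the finitely many Borel sets on which $I(x)$ is constant, so it is Borel.

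**Theorem 4.** *We have*
$$
\mathcal R^*=\min\{\lambda+\mu\cdot r:\ (\lambda,r)\text{ is a certificate}\}.
$$
*Moreover, for every certificate, $f_{\lambda,r}$ satisfies (1), and so $\mathcal R(f_{\lambda,r})\le\lambda+\mu\cdot r$.*

*Proof.* Let $(\lambda,r)$ be a certificate. Fix $x$ and set $b_i=r_i+\lambda c(x_i,x)$ for $i\in I(x)$. Any $w$ supported in $I(x)$ is mergeable and satisfies $w\cdot r+\lambda C(w)\le w\cdot b$. By (2) and Lemma 3, the minimum in (3) is nonpositive. Thus $f_{\lambda,r}$ satisfies (1), and Lemma 1 bounds its risk.

Conversely, suppose that $f$ and $(\lambda,r)$ satisfy (1). For any $x$ and any $w$ supported in $I(x)$,
$$
V(w)\le\sum_iw_i|f(x)-y_i|^2\le w\cdot r+\lambda\sum_{i\in I(x)}w_i\,c(x_i,x).
$$
Taking the infimum over $x$ gives (2). By Lemma 1, $\mathcal R(f)$ is at least the infimum over certificates. This infimum is attained, because the certificates form a nonempty closed subset of the nonnegative orthant and all $\mu_i$ are positive. ∎

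**Example 1 (Scalar responses).** When $m=1$, only pairs matter. Write $r_i=\rho_i^2$ with $\rho_i\ge0$, and note that $\inf_{0<a<1}\{r_i/(1-a)+r_j/a\}=(\rho_i+\rho_j)^2$. For $p=2$, the constraints (2) become
$$
|y_i-y_j|^2\le(\rho_i+\rho_j)^2+\lambda|x_i-x_j|^2/\varepsilon^2.
$$
For $p=\infty$, they become $|y_i-y_j|\le\rho_i+\rho_j$ whenever $|x_i-x_j|\le2\varepsilon$.

### 3.2 An approximation scheme

For an integer $k\ge2$, let $\mathcal W_k$ be the set of mergeable $w$ that have at most $m+1$ nonzero entries, all multiples of $1/k$. Let $\mathcal R_k$ be the minimum of $\lambda+\mu\cdot r$ when (2) is imposed only on $\mathcal W_k$. By linear programming duality,
$$
\mathcal R_k=\max\Big\{\sum_{w\in\mathcal W_k}\pi_wV(w):\ \pi\ge0,\ \sum_w\pi_ww=\mu,\ \sum_w\pi_wC(w)\le1\Big\}.
$$
This is a multimarginal transport problem with a budget. A solution describes an attack, which sends mass $\pi_ww_i$ from $x_i$ to the barycenter of the group $w$.

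**Proposition 1.** *If $\lambda\ge0$ and $r$ satisfy (2) on $\mathcal W_k$, then $\frac k{k-1}(\lambda,r)$ is a certificate. In particular, $\mathcal R_k\le\mathcal R^*\le\frac k{k-1}\mathcal R_k$.*

*Proof.* Let $w$ be mergeable with at most $m+1$ nonzero entries. Let $\hat w$ be the empirical distribution of $k$ independent draws from $w$. Then $\hat w\in\mathcal W_k$ and $\mathbb E\hat w=w$. The formula for the bias of the empirical variance and the concavity of $C$ give
$$
\Big(1-\frac1k\Big)V(w)=\mathbb E\,V(\hat w)\le w\cdot r+\lambda\,\mathbb E\,C(\hat w)\le w\cdot r+\lambda C(w).
$$
This proves the first claim. The second follows from Theorem 4. ∎

**Theorem 5.** *For each $p$, a certificate with $\lambda+\mu\cdot r\le(1+\delta)\mathcal R^*$ can be computed in time $(n/\delta)^{O(\min\{m,1/\delta\})}N^{O(1)}$. It solves the value problem. Each prediction query can then be answered in time polynomial in $N$, $1/\delta$ and the length of the query.*

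*Proof.* Let $k=\lceil2/\delta\rceil+1$ and $s=\min\{k,m+1\}$. There are at most $(n(k+1))^s$ candidates for membership in $\mathcal W_k$.

**Step 1: computing the costs.** For each $w\in\mathcal W_k$, we compute a rational $\tilde C(w)\in[C(w),(1+1/k)C(w)]$.

If $p=\infty$, then $C(w)=0$ when the features in the support of $w$ fit in a ball of radius $\varepsilon$, and $w$ is not mergeable otherwise. The smallest enclosing ball is given by a convex quadratic program. Such programs are solvable exactly in polynomial time [KTK80].

If $p<\infty$, let $\Lambda$ be the diameter of these features. We may assume $\Lambda>0$, as otherwise $C(w)=0$. The function $\Phi(x)=(\sum_iw_i|x-x_i|^p)^{1/p}$ is $1$-Lipschitz, is at least $\Lambda/k$, and attains its minimum in the convex hull of the features. Consider the convex combinations whose coefficients are multiples of $1/J$, where $J=\lceil8p\rceil k^3$. There are at most $(J+1)^s$ of them, and one lies within $s\Lambda/J$ of a minimizer. At that point, $\Phi^p$ exceeds its minimum by a factor of at most $(1+k^2/J)^p\le1+1/(4k)$. We evaluate $\Phi^p/\varepsilon^p$ at all these points, rounding up with relative error at most $1/(4k)$, and keep the smallest value.

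**Step 2: solving the linear program.** Solve the program defining $\mathcal R_k$ with $\tilde C$ in place of $C$. Its constraints are weaker, so its solution $(\lambda,r)$ has value at most $\mathcal R^*$. The pair $(1+1/k)(\lambda,r)$ satisfies (2) on $\mathcal W_k$. By Proposition 1, $\frac{k+1}{k-1}(\lambda,r)$ is a certificate, and $\frac{k+1}{k-1}\le1+\delta$.

**Step 3: predicting.** By Theorem 4, the function (3) associated with this certificate has risk at most $(1+\delta)\mathcal R^*$. To evaluate it within $\delta$, compute the numbers $r_i+\lambda c(x_i,x)$ within $\delta^2$ and solve the quadratic program. ∎

## 4 Building hard instances

We now show that the exponent in Theorem 5 cannot be improved by more than a constant factor.

**Theorem 6.** *Fix $p$. The following statements hold for both the value problem and the prediction problem.*

1. *Unless $\mathrm P=\mathrm{NP}$, no algorithm runs in time polynomial in $N$ and $1/\delta$.*
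2. *Under Assumption 1, there are $\alpha,K_0>0$ such that, for every fixed $m$ and $\delta$ with $\min\{m,1/\delta\}\ge K_0$, no algorithm runs in time $O(N^{\alpha\min\{m,1/\delta\}})$.*

For prediction, $N$ includes the length of the query. The proof rests on a single construction that works for all orders at once.

**Proposition 2.** *There are constants $\theta\in(0,1/128]$ and $K_1$ with the following property. Given a system of $M$ inequations and a multiple $K$ of $6$ with $K_1\le K\le6M$, one can build in time $M^{O(1)}2^{O(M/K)}$ an instance with uniform weights and responses in $\{e_1,\dots,e_K\}$ such that, for every $p\in[1,\infty]$:*

1. *if the system is satisfiable, then $\mathcal R^*=1-1/K$;*
2. *if the system is far, then $\mathcal R^*\le1-1/K-\theta/K$.*

We prove Proposition 2 in Sections 4.1 to 4.3.

### 4.1 Hiding the solution from each block

Let $h=K/6$ and $q=\lceil M/h\rceil\le2M/h$. Split the inequations into $h$ nonempty groups of size at most $q$. Introduce *registers* with values in $\mathbb F_5$: two registers $u_v,u_v'$ for each variable $v$, and four registers $\xi_l,\zeta_l,z_l,z_l'$ for each inequation $l$.

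Each group $E$ gives three *blocks*. A block holds some registers and allows certain assignments to them. In the table, $l$ ranges over $E$ and $v$ ranges over the variables occurring in $E$.

| Block | Registers | Allowed assignments |
|---|---|---|
| first | $u_v,\ \xi_l,\ \zeta_l,\ z_l$ | $\xi_l\neq0$ and $z_l=\xi_lL_l(u)+\zeta_l$ |
| second | $u'_v,\ \xi_l,\ \zeta_l,\ z'_l$ | $\xi_l\ne0$ and $z'_l=\xi_l(L_l(u')+\beta_l)-\zeta_l$ |
| third | $z_l,\ z'_l$ | $z_l+z'_l\ne0$ |

For every register and every pair of distinct blocks holding it, create a *wire* between the two blocks. An assignment of a block gives each of its wires the value of the corresponding register. A block has at most $6q$ registers, each held by at most $D$ blocks, so it has at most $s:=6Dq$ wires.

Finally, take two disjoint copies of this structure. Join each block to its twin by additional wires, to which both always give the value $0$, until every block has exactly $s$ wires. There are now $K$ blocks and $Ks/2\le36DM$ wires.

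A *selection* is a choice of one allowed assignment for each block. A wire is *broken* if its two blocks give it different values. Set $\gamma=\gamma_1/(36D^2)$.

**Lemma 4.** *If the system is satisfiable, there is a random selection that never breaks a wire, and in which the assignment of each block is uniform over its allowed assignments. If the system is far, every selection breaks at least a fraction $\gamma$ of the wires.*

*Proof.* Let $b$ be a solution. Draw all $u_v$ and $\zeta_l$ uniformly in $\mathbb F_5$, and all $\xi_l$ uniformly in $\mathbb F_5\setminus\{0\}$, independently. Set $u'=b-u$, define $z_l$ and $z_l'$ by the table, and use these values in both copies. No wire is broken.

The allowed assignments of a first block are in bijection with the values of its registers $u,\xi,\zeta$ with nonzero $\xi$, and these values are uniform. The same holds for a second block, because $u'$ is uniform and independent of $(\xi,\zeta)$. For a third block, we have
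$$
z_l+z_l'=\xi_l\big(L_l(b)+\beta_l\big).\tag{4}
$$
These sums are independent and uniform on $\mathbb F_5\setminus\{0\}$. Conditionally on $(u,\xi)$, the masks $\zeta_l$ make the $z_l$ independent and uniform. Hence the assignment of the third block is uniform too.

Now suppose that the system is far, and consider any selection, restricted to one copy. Call a register *disputed* if two blocks give it different values. Set $b_v=u_v+u_v'$ if neither register is disputed, and $b_v=0$ otherwise. Associate with inequation $l$ its own four registers and the registers of its variables. If none of these is disputed, the first two blocks of its group give (4), and the third block shows that $b$ satisfies the inequation.

Each register is associated with at most $D$ inequations. Therefore at least $\gamma_1M/D$ registers are disputed, and each breaks a different wire. There are at most $36DM$ wires, which proves the claim. ∎

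We now define the instance. The feature space has five coordinates for each wire, one for each value. An allowed assignment of block $j$ gives a data point with response $e_j$. Its feature is the $0/1$ vector that indicates the value of each of the $s$ wires of the block, and vanishes on all other wires. The squared radius is $s(1-2/K)$.

The number of allowed assignments of a block divides $5^{3q}20^q=2500^q$. We repeat the assignments of each block equally often so that it contributes exactly $2500^q$ points, and we use uniform weights. Thus $n=K\cdot2500^q$ and $d=O(M)$, which gives the announced construction time.

Scaling the features and the radius together does not change the risk. For the analysis, we divide both by $\sqrt s$. All features are then unit vectors, and
$$
\varepsilon=\sqrt{1-2/K}\le1-1/K.
$$

### 4.2 An attack when the system is satisfiable

Draw the random selection of Lemma 4. Let $x^{(1)},\dots,x^{(K)}$ be its features and let $\bar x$ be their average. Since no wire is broken, $x^{(j)}\cdot\bar x=2/K$ for every $j$. It follows that $|\bar x|^2=2/K$ and
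$$
|x^{(j)}-\bar x|^2=1-\frac4K+\frac2K=\varepsilon^2.
$$

Draw $J$ uniformly in $\{1,\dots,K\}$, independently of the selection, and move $x^{(J)}$ to $\bar x$. By the uniformity in Lemma 4, $(x^{(J)},e_J)$ follows the data distribution. This defines an attack for every $p$.

After the attack, the response $e_J$ is independent of the feature $\bar x$. Every function therefore has risk at least the variance of $e_J$, which is $1-1/K$. The constant function $\bar y=(1/K,\dots,1/K)$ attains this value. This proves the first claim of Proposition 2.

### 4.3 A predictor when the system is far

Set $\tau=\gamma/32$, $K_1=64/\gamma$ and $\theta=\gamma^2/128$. For $x\in\mathbb R^d$, let $t_j=t_j(x)$ be the distance from $x$ to the set of features of block $j$, and let $\bar t$ be the average of the $t_j$. Define $f_0:\mathbb R^d\to\mathbb R^K$ by
$$
f_0(x)_j=\frac1K-\frac\tau2(t_j-\bar t).
$$

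**Lemma 5.** *If the system is far, then for all $x$ and $j$,*
$$
|f_0(x)-e_j|^2\le1-\frac1K-\frac\theta K+\tau\big(t_j(x)-\varepsilon\big).
$$

*Proof.* Expanding the square gives
$$
|f_0(x)-e_j|^2=1-\frac1K+\tau t_j-\tau\Psi,\qquad\text{where}\quad\Psi=\bar t-\frac\tau4\sum_{i=1}^K(t_i-\bar t)^2.
$$
Since $\tau\gamma/4=\theta$, it suffices to prove that $\Psi\ge\varepsilon+\gamma/(4K)$.

**Step 1: two bounds on inner products.** Let $x^{(j)}$ be a feature of block $j$ closest to $x$, and let $a_j=x\cdot x^{(j)}$. The unit vector $x^{(j)}$ is supported on the wires of block $j$, and each wire belongs to two blocks. The Cauchy–Schwarz inequality thus gives
$$
\sum_ja_j^2\le2|x|^2.\tag{5}
$$
A wire contributes $2/s$ to $|\sum_jx^{(j)}|^2$ if it is broken, and $4/s$ otherwise. By Lemma 4, $|\sum_jx^{(j)}|^2\le(2-\gamma)K$. Hence
$$
\frac1K\sum_ja_j\le|x|\sqrt{\frac{2-\gamma}K}.\tag{6}
$$

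**Step 2: from inner products to distances.** Let $S=\sqrt{1+|x|^2}$ and $\nu=|x|/S$. Then $S=(1-\nu^2)^{-1/2}\ge1+\nu^2/2$. From $t_j^2=S^2-2a_j$, we get
$$
|t_j-S|\le\frac{2|a_j|}S\qquad\text{and}\qquad t_j=S-\frac{a_j}S-\frac{(t_j-S)^2}{2S}.
$$
The first relation and (5) give
$$
\sum_j(t_j-\bar t)^2\le\sum_j(t_j-S)^2\le8\nu^2.
$$
Averaging the second relation and using (6), we obtain
$$
\bar t\ge1+\frac{\nu^2}2-\nu\sqrt{\frac{2-\gamma}K}-\frac{4\nu^2}K.
$$

**Step 3: conclusion.** Since $4/K+2\tau\le\gamma/8$, the last two bounds yield
$$
\Psi\ge1+\Big(\frac12-\frac\gamma8\Big)\nu^2-\nu\sqrt{\frac{2-\gamma}K}.
$$
Minimizing the right-hand side over $\nu$ gives
$$
\Psi\ge1-\frac{2-\gamma}{(2-\gamma/2)K}\ge1-\frac1K+\frac\gamma{4K}\ge\varepsilon+\frac\gamma{4K}.\qquad∎
$$

For a data point of block $j$ that is moved to $x$, the quantity $t_j(x)$ is at most its displacement. By Jensen's inequality, the mean displacement of an attack of any order is at most $\varepsilon$. Lemma 5 therefore gives $\mathcal R(f_0)\le1-1/K-\theta/K$. This completes the proof of Proposition 2.

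### 4.4 From the value to the predictions

Proposition 2 separates the two cases by their optimal risk. By adding suitable data points, we can also separate them by the predictions of any near-optimal function. The proof is given in Appendix A.2.

**Lemma 6.** *For each $p$, there is $\theta'\in(0,\theta/2]$ with the following property. If $\delta\le\theta'/K$, the two cases of Proposition 2 can be distinguished, in time polynomial in the size of its instance, using at most $n$ prediction queries on one instance with responses in $\mathbb R^K$. For $p<\infty$, a single query at a data point suffices.*

*Proof of Theorem 6.* Suppose that $\delta\le\theta'/K$. Since $\mathcal R^*\le1$, a solution of the value problem is less than $1-1/K$ in the far case, and it is at least $1-1/K$ in the satisfiable case. Together with Lemma 6, this shows that an algorithm for either problem distinguishes satisfiable systems from far ones.

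For the first statement, take $K=6M$ and $\delta=\theta'/K$. The instance has size polynomial in $M$, and $1/\delta=O(M)$. Lemma 2 concludes.

For the second, let $H=\min\{m,1/\delta\}$, and let $K$ be the largest multiple of $6$ not exceeding $\theta'H$. If $K_0$ is large, then $K\ge\max\{K_1,\theta'H/2\}$. Also $K\le m$ and $\delta\le\theta'/K$. Pad the responses with zeros to dimension $m$. This changes neither problem, because discarding the extra coordinates of a predictor cannot increase its risk.

The instance has size $N=M^{O(1)}2^{O(M/K)}$. An algorithm with exponent $\alpha H$ would thus distinguish the two kinds of systems in time
$$
N^{O(1)+\alpha H}=\operatorname{poly}(M)\cdot2^{O(M/K+\alpha M/\theta')}.
$$
The constants in the last exponent do not depend on $m$ or $\delta$. For $K_0$ large and $\alpha$ small, this contradicts Lemma 2. ∎

## 5 Links with other robust learning problems

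### 5.1 Multiclass classification

Let the responses belong to $\{e_1,\dots,e_m\}$. Let $\mathcal R^*_{01}$ be the optimal robust risk of randomized classifiers $h:\mathbb R^d\to\Delta_m$ for the loss $1-h(x)\cdot y$.

**Corollary 1.** *The number $\mathcal R_{01}^*$ can be approximated within a factor $1+\delta$ in time $(n/\delta)^{O(\min\{m,1/\delta\})}N^{O(1)}$. Both lower bounds of Theorem 6 hold for this value problem.*

*Proof.* We first derive the version of Theorem 1 with a budget. Given numbers $b_i$ for $i\in I(x)$, some $h\in\Delta_m$ satisfies $1-h\cdot y_i\le b_i$ for all $i\in I(x)$ if and only if
$$
\sum_{j=1}^m\ \max_{i\in I(x):\,y_i=e_j}(1-b_i)_+\le1,
$$
where empty maxima are zero. In that case, we take these maxima as coordinates and add the remaining mass to the first one, which is a measurable choice. The condition is equivalent to $1-1/|T|\le w_T\cdot b$ for every rainbow $T\subseteq I(x)$.

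Now $1-1/|T|=V(w_T)$. By Lemma 1, $\mathcal R_{01}^*$ is therefore the minimum of $\lambda+\mu\cdot r$ when (2) is imposed only on the mergeable vectors $w_T$ with $T$ rainbow. In particular, $\mathcal R_{01}^*\le\mathcal R^*$.

For the upper bound, keep only the constraints with $|T|\le k$. If $T$ is larger and $w_T$ is mergeable, averaging over its subsets of size $k$ gives $1-1/k\le w_T\cdot r+\lambda C(w_T)$. Since $V(w_T)\le1$, multiplying by $k/(k-1)$ restores all constraints. Steps 1 and 2 of the proof of Theorem 5 then apply.

For the lower bounds, use the instance of Proposition 2. In the satisfiable case, the attack of Section 4.2 makes the label uniform and independent of the feature, so $\mathcal R^*_{01}\ge1-1/K$. In the far case, $\mathcal R_{01}^*\le\mathcal R^*\le1-1/K-\theta/K$. We conclude as in Theorem 6. ∎

Under Assumption 1, the truncation used in [DDB+23, GJKW24] thus has the best possible exponent, up to a constant factor, among all algorithms.

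### 5.2 Perturbing the responses

In robust mean square error estimation, the adversary may move both coordinates. Let $P=\sum_i\mu_i\delta_{(x_i,y_i)}$, and define
$$
\mathcal R_{\rm joint}(f)=\sup_{W_2(Q,P)\le\varepsilon}\mathbb E_Q|f(X)-Y|^2,
$$
where $W_2$ is the quadratic Wasserstein distance on $\mathbb R^{d+m}$.

**Corollary 2.** *The value and prediction problems for $\mathcal R_{\rm joint}$ can be solved within the time bounds of Theorem 5. Both lower bounds of Theorem 6 hold for its value problem.*

*Proof.* Apply Lemma 1 with destinations $(x,y)$ and cost $c(x_i,x)+|y-y_i|^2/\varepsilon^2$, where $p=2$. Values $\lambda<\varepsilon^2$ are infeasible, so the infimum may be restricted to $\lambda>\varepsilon^2$. For such $\lambda$,
$$
\sup_y\Big\{|u-y|^2-\frac\lambda{\varepsilon^2}|y-y_i|^2\Big\}=\frac{|u-y_i|^2}{1-\varepsilon^2/\lambda}.
$$
By the proof of Theorem 4, the optimal risk is the infimum of $\lambda+\mu\cdot r$ over the triples satisfying
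$$
t\in(0,1),\qquad\lambda(1-t)\ge\varepsilon^2,\qquad(t\lambda,tr)\text{ is a certificate}.
$$
For every such triple, $f_{t\lambda,tr}$ has risk at most $\lambda+\mu\cdot r$.

Given a feasible triple, let $t'=\lceil kt\rceil/(k+1)$. Then $t'\ge\frac k{k+1}t$ and $1-t'\ge\frac k{k+1}(1-t)$. Hence $t'$ is feasible together with $\frac{k+1}k(\lambda,r)$. For each of the $k$ possible values of $t'$, solve the linear program that imposes (2) only on $\mathcal W_k$. Take the best solution and multiply $(\lambda,r)$ by $k/(k-1)$. Proposition 1 shows that the result is feasible and within a factor $\frac{k+1}{k-1}$ of the optimum.

For the lower bounds, rescale the features and radius in Proposition 2 so that $\varepsilon\le\theta/(6K)$. By Minkowski's inequality,
$$
\mathcal R(f)\le\mathcal R_{\rm joint}(f)\le\big(\sqrt{\mathcal R(f)}+\varepsilon\big)^2.
$$
Since $\mathcal R^*\le1$, the optimal risks differ by at most $3\varepsilon$. A gap of $\theta/(2K)$ remains, and we conclude as before. ∎

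## 6 Conclusion and future work

Under Gap-ETH, the exponent of the running time for optimal robust least squares is of order $\min\{m,1/\delta\}$. Helly's theorem accounts for the first term and sampling for the second. A single family of instances shows that both are necessary, for every Wasserstein order.

Three questions remain. We do not identify the constant in the exponent. Our hard instances have feature dimension of order $K\log n$, so they do not rule out faster schemes when $d$ is fixed. Finally, our results concern a given finitely supported distribution, and do not address generalization from a sample to a population.

## A Additional proofs

### A.1 Proof of Lemma 1

Integrating (1) against an attack gives $\mathcal R(f)\le\lambda+\mu\cdot r$.

For the converse, assume that $\mathcal R(f)<\infty$, and write $\ell_i(x)$ for the loss of point $i$ at destination $x$. Let $g(t)$ be the supremum of the expected loss when the budget $1$ is replaced by $t\ge0$. Mixing an attack with one of cost zero shows that $g(t)\le tg(1)$ for $t\ge1$. Thus $g$ is finite. It is nondecreasing, and it is concave because attacks can be mixed. Let $\lambda\ge0$ be a supergradient of $g$ at $1$.

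For any destinations $x_1',\dots,x_n'$ with finite total cost $t=\sum_i\mu_ic(x_i,x_i')$,
$$
\sum_i\mu_i\big(\ell_i(x_i')-\lambda c(x_i,x_i')\big)\le g(t)-\lambda t\le g(1)-\lambda.
$$
Let $r_i\ge0$ be the supremum of $\ell_i(x)-\lambda c(x_i,x)$ over the destinations of finite cost. The last display shows that each $r_i$ is finite and that $\lambda+\mu\cdot r\le g(1)=\mathcal R(f)$. ∎

### A.2 Proof of Lemma 6

We use the normalized instance of Section 4.1. The new instances below have optimal risk at most $1$. A $(1+\delta)$-optimal function $f$ therefore has excess risk at most $\delta$.

**Case $p<\infty$.** We add two points that the adversary attacks only if the original instance leaves some budget unused.

Keep the original cost $c$, and let $G(t)$ be the optimal risk of the original instance with budget $t$. By rescaling Theorem 4, $G(t)$ is the minimum of $\lambda t+\mu\cdot r$ over its certificates. Moving every feature to the origin costs $t_0=\varepsilon^{-p}\le1+C_p/K$, where $C_p$ depends only on $p$. Hence $G(t_0)\ge1-1/K$.

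Consider a budget
$$
t\in\Big[1+\frac\theta{4K},\,1+\frac\theta{2K}\Big].\tag{7}
$$
If the system is far, then $G(t)\le tG(1)\le1-1/K-\theta/(2K)$. An optimal certificate for budget $t$ satisfies $G(t_0)\le G(t)+\lambda(t_0-t)$. In the far case, it must therefore have
$$
\lambda\ge\lambda_0:=\frac\theta{2C_p}.\tag{8}
$$

Choose a distance $\varrho$, a mass $\eta\le1/2$ and a distance $\varrho'\ge\varrho$, in this order, so that
$$
\lambda_0\Big(\frac\varrho{2\varepsilon}\Big)^p\ge4,\qquad\eta\Big(\frac\varrho\varepsilon\Big)^p\le\frac\theta{4K},\qquad\Big(\frac{\varrho'}{2\varepsilon}\Big)^p\ge\frac{800}\eta.
$$
We can take $\varrho=O(1)$ and $\eta=\Theta(1/K)$, with constants depending on $p$.

Multiply the original weights by $1-\eta$. Add the points $(x_A,0)$ and $(x_B,e_1)$, each with weight $\eta/2$. Their features are at distance $\varrho$ from each other and at distance at least $\varrho'$ from all original features. Choose the new radius so that the total budget, measured with $c$, is $(1-\eta)t$ for some $t$ satisfying (7). All these choices can be made rational, with polynomial bit length, in the unnormalized coordinates. Assume that $\delta\le\eta/100$.

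*Suppose that the system is satisfiable.* The adversary can afford the attack of Section 4.2 and can also move $x_B$ to $x_A$. Every $f$ thus has risk at least
$$
(1-\eta)\Big(1-\frac1K\Big)+\frac\eta4+\eta\,\Big|f(x_A)-\frac{e_1}2\Big|^2.
$$
Consider the function that predicts $\bar y$ if the nearest data feature is an original one, and $e_1/2$ otherwise. A data point must travel at least $\varrho'/2$ to change region. The budget is at most $2$, so the mass that does so is at most $\eta/400$. All losses are at most $4$, so this function has risk at most $(1-\eta)(1-1/K)+\eta/4+\eta/100$. A near-optimal $f$ must therefore satisfy $|f(x_A)-e_1/2|^2\le1/50$.

*Suppose that the system is far.* Let $(\lambda,r)$ be an optimal certificate for budget $t$. Predict $f_{\lambda,r}(x)$, $0$ or $e_1$, according to whether the nearest data feature is an original one, $x_A$ or $x_B$. A data point must travel at least $\varrho/2$ to leave its region. By (8), it then has $\lambda c\ge4$, which bounds its loss. Hence (1) holds with $r_A=r_B=0$, and the optimal risk of the new instance is at most
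$$
\lambda(1-\eta)t+(1-\eta)\,\mu\cdot r=(1-\eta)G(t).
$$
On the other hand, the adversary can spend its whole budget on the original points. Every $f$ thus has risk at least $(1-\eta)G(t)+\frac\eta2|f(x_A)|^2$. A near-optimal $f$ must therefore satisfy $|f(x_A)|^2\le1/50$.

Since $\sqrt{1/50}+\delta<1/4$, one query at $x_A$ distinguishes the two cases.

**Case $p=\infty$.** We add a translated copy of the instance that touches the original at known points.

Let $\omega$ be a vector of norm $\varepsilon$ in new coordinates. Before normalization, the rational vector with $sK(K-2)$ entries equal to $1/K$ has the required norm. Replace each data point $(x_i,y_i)$ by two points of half its weight:
$$
\big((x_i,0),\,y_i\big)\qquad\text{and}\qquad\big((x_i,2\omega),\,y_i'\big),\qquad\text{where }y_i'=\frac{3\bar y-y_i}2.
$$
Both can be moved to $(x_i,\omega)$. Put $\rho=\sqrt{1-1/K}$ and $\sigma=\theta/(2K)$, and assume that $\delta\le\sigma/10$. Note that $|y_i-y_i'|=3\rho/2$. With $n$ queries, we can estimate within $\delta$ the quantity
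$$
B=\Big(\sum_i\mu_i\,|f(x_i,\omega)-y_i'|^2\Big)^{1/2}.
$$

*Suppose that the system is satisfiable.* Attack the first copy as in Section 4.2, and move the second copy to the points $(x_i,\omega)$. This gives $\mathcal R(f)\ge(\rho^2+B^2)/2$. The constant $\bar y$ has risk $(\rho^2+\rho^2/4)/2$. Thus $B^2\le\rho^2/4+2\delta$, and
$$
B\le\rho/2+3\delta.
$$

*Suppose that the system is far.* By Lemma 5, $|f_0(x)-y_i|\le\rho-\sigma$ whenever $|x-x_i|\le\varepsilon$. The attack balls of the two copies lie on opposite sides of the hyperplane $\{(x,x'):x'\cdot\omega=\varepsilon^2\}$, and touch it only at the points $(x_i,\omega)$.

Predict $f_0(x)$ on the first side and $(3\bar y-f_0(x))/2$ on the second. At $(x_i,\omega)$, predict the point of the segment $[y_i,y_i']$ at distance $\rho-\sigma$ from $y_i$, and predict $\bar y$ on the rest of the hyperplane. This is well defined: distinct blocks have distinct sets of wires, so equal features have equal responses. The resulting function has risk at most $\varphi(\rho/2+\sigma)$, where
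$$
\varphi(b)=\frac12\Big[\Big(\frac{3\rho}2-b\Big)^2+b^2\Big]=\frac{9\rho^2}{16}+\Big(b-\frac{3\rho}4\Big)^2.
$$
Moving both copies to the points $(x_i,\omega)$ and using the triangle inequality in $L^2(\mu)$ gives $\mathcal R(f)\ge\varphi(B)$. Hence $(B-3\rho/4)^2\le(\rho/4-\sigma)^2+\delta$. Since $\rho/4-\sigma\ge1/6$, we obtain
$$
B\ge\rho/2+\sigma-3\delta\ge\rho/2+7\delta.
$$
The two ranges for $B$ are separated by at least $4\delta$, so the estimate distinguishes the two cases. ∎
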